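# Heterogeneous lifespans in a double-truncated and censored sample: Minimax inference for the number of cohorts and the unobserved ages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register of births and deaths that runs for $s$ years covers only the first and the last $s$ years of age in a population of $G$ birth cohorts. The ages in between have so far been bridged by an exponential distribution, with $G$ taken as known. We let the exponential rate vary between units according to an arbitrary distribution and leave $G$ unknown. From $m$ observations, $G$ and the life expectancy up to age $G$ can be estimated at the rate $m^{-\omega_*/2}$ and no faster, up to logarithmic factors. Here $\omega_*$ is the saddle value of the harmonic measure of the two age windows, an elliptic integral that depends only on $G/s$. For the survival function, the exponent is the harmonic measure when $G$ is known and its running minimum when $G$ is unknown. Nonparametric maximum likelihood attains all these rates without tuning. The lower bounds hold in every neighbourhood of the exponential model.

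## 1 Introduction and sampling design

Some registers list events but not the units at risk. A unit enters such a register if it is born or dies during the study, and an earlier birthdate is not recorded. Sieg, Toparkus and Weißbach (2025), building on Weißbach and Wied (2022), derive the likelihood of this design for exponential lifespans. Their study lasts $s$ years, and their population was born uniformly over the $G$ years before the study ends. For German enterprises with $s=2$, their estimated life expectancy moves from 3.55 to 10.86 years as the assumed $G$ moves from 5 to 200. This raises two questions. Can the data determine $G$? And how much do they say about unobserved ages if enterprises differ in their closure rates?

The design is related to the line-segment problem (Laslett, 1982) and to incomplete renewal data (McClean and Devine, 1995; Gill and Keiding, 2010). These are stationary models, with no finite $G$. Maximum likelihood for mixtures of exponentials and for heterogeneous durations goes back to Jewell (1982) and Heckman and Singer (1984). The survival function of such a mixture is analytic, and harmonic measure is the classical exponent of analytic continuation (Ransford, 1995; Trefethen, 2020). Polyanskiy and Wu (2019) use complex analysis to find minimax exponents for unseen species. The closest result is that of Brown and Grabovsky (2024). They show that a deterministic error $\eta$ in a completely monotone function on $[0,s]$ grows, in the worst case, to $\eta^{(2/\pi)\arcsin(s/x)+o(1)}$ at $x>s$.

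In the register there are two windows, and the distance between them is itself a parameter. To our knowledge this problem has not been studied, either with sampling error or with deterministic error. Theorems 1 and 2 determine its minimax exponents. Corollary 1 shows that the deaths with missing birthdate raise the exponent for the life expectancy from order $s/G$ to nearly $\sqrt{s/G}$.

## 2 Model, assumptions and likelihood

Consider independent units $i=1,\dots,n$ with lifespan $X_i$ and age $T_i$ at the start of the study. Write $g:=G-s$.

- **(A1)** $X_i$ has the survival function $S(x)=\int e^{-\theta x}Q(d\theta)$, for a probability measure $Q$ on $(0,\infty)$. $T_i$ is uniform on $[-s,g]$ and independent of $X_i$.
- **(A2)** For a fixed $\varepsilon\in(0,1)$ we have $\int\theta\,dQ\le1/\varepsilon$, $Q([\varepsilon,1/\varepsilon])\ge\varepsilon$ and $2s+\varepsilon\le G\le1/\varepsilon$.
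- **(A3)** The record $(Y_i,L_i,R_i)$ is
  - $(X_i,0,0)$ if $T_i\le0$ and $X_i\le T_i+s$,
  - $(T_i+s,0,1)$ if $T_i\le0$ and $X_i>T_i+s$,
  - $(X_i-T_i,1,0)$ if $0<T_i\le X_i\le T_i+s$.

  All other units leave no record, and $n$ is unknown.

The condition $G>2s$ says that there is a gap between the two age windows. Integrating out $T_i$ shows that a record has the sub-density $p/G$ on $D:=[0,s]\times\{(0,0),(0,1),(1,0)\}$, where

$$
p(y,0,0)=-(s-y)S'(y),\qquad p(y,0,1)=S(y),\qquad p(y,1,0)=S(y)-S(y+g). \tag{1}
$$

The first two parts together have mass $s$, so $a:=\int_Dp$ lies in $[s,2s]$. Given that the number $M$ of records equals $m$, the records $Z_1,\dots,Z_m$ are independent with density $f_{Q,G}:=p/a$. All probabilities below are conditional on $M=m$. For a point mass $Q$, this is the density of Sieg et al. (2025).

In the Poisson version of the model, $M$ has mean $na/G$, and profiling out $n$ leaves the likelihood $\prod_jf_{Q,G}(Z_j)$. Let $(\hat Q,\hat G)$ be any measurable choice with

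$$
\prod_{j=1}^mf_{\hat Q,\hat G}(Z_j)\ \ge\ \frac12\,\sup_{Q',\,G'>s}\ \prod_{j=1}^mf_{Q',G'}(Z_j). \tag{2}
$$

The supremum runs over all probability measures on $(0,\infty)$, so the estimator does not use $\varepsilon$. It is almost surely finite, and by continuity a countable family of parameters suffices. If $G$ is known, only $Q'$ is varied.

The targets are $G$, the values $S(x)$, and the restricted life expectancy

$$
\mu:=\int_0^GS(x)\,dx .
$$

They are estimated by plugging in. The quantity $\mu$ also measures the stock that the register does not show, since $\mu n/G$ is the expected number of units alive at the end of the study.

## 3 Identification and estimation

**Lemma 1.** *The density $f_{Q,G}$ determines $(Q,G)$.*

*Proof.* The probability of $\{L=0\}$ is $s/a$, which gives $a$ and hence $p$. By (1), $p$ gives $S$ and $S(\cdot+g)$ on $(0,s)$. The first determines the analytic function $S$, and hence $Q$. The second then determines $g$, because $S$ is strictly decreasing. ∎

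The data thus measure $S$ on the two windows $E:=(0,s]\cup[g,G]$. Let $\mathbb H$ be the open right half-plane and $\Omega:=\mathbb H\setminus E$. Put $q(z):=(z^2-s^2)(g^2-z^2)(G^2-z^2)$, and take the branch of $\sqrt q$ on $\Omega$ that is positive on $(s,g)$. Define

$$
\psi(z):=\frac{2sgG}{\pi}\,\frac{1-z^2/c^2}{z\sqrt{q(z)}},\qquad
c^2:=\int_s^g\frac{t\,dt}{\sqrt{q(t)}}\Big/\int_s^g\frac{dt}{t\sqrt{q(t)}} . \tag{3}
$$

Then $s<c<g$ and $\int_s^g\psi=0$. The exponents are

$$
\omega(z):=1-\operatorname{Re}\Psi(z),\qquad \omega_*:=\omega(c),\qquad \rho(x):=\min_{0<t\le x}\omega(t), \tag{4}
$$

where $\Psi(z):=\int_s^z\psi$. Finally, let $\beta:=\int_g^G|\psi|$ and $\mathcal N:=\{k\pi/\beta:k=1,2,\dots\}$. The following properties are derived in Appendix B.1.

**Lemma 2.** *With constants that are uniform for $G$ in compact subsets of $(2s,\infty)$:*

- **(a)** *$\omega$ is the harmonic measure of $E$: it is harmonic with values in $(0,1)$ on $\Omega$, equals $1$ on $E$, and vanishes on $i\mathbb R\setminus\{0\}$ and at infinity. It is Hölder continuous of order $1/2$ on compact subsets of $\mathbb H$.*
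- **(b)** *$\omega$ decreases on $[s,c]$, increases on $[c,g]$ and decreases on $[G,\infty)$. Moreover $\psi(c)=0>\psi'(c)$.*
- **(c)** *For $x>0$, $\omega(x+i\tau)$ is strictly decreasing in $|\tau|$.*
- **(d)** *For $N\in\mathcal N$, the function $e^{-N\Psi}$ is single-valued on $\Omega$, and $\cosh(N\Psi)$ extends to an analytic function on $\mathbb H$ that is real on $(0,\infty)$.*
- **(e)** *Replacing $G$ by $G'$ changes $\omega$ by at most $C|G-G'|^{1/2}$.*

By (b), $\rho(x)=\omega(x)$ for $x\le c$ and $\rho(x)=\min\{\omega(x),\omega_*\}$ for $x\ge c$.

The upper bound has a stochastic and a deterministic part. Both concern the discrepancy on the windows,

$$
d:=\int_0^s|\hat S(y)-S(y)|\,dy+\int_0^s|\hat S(y+\hat g)-S(y+g)|\,dy,\qquad \hat g:=\hat G-s .
$$

Fix a compact interval $I\subset(0,\infty)$. Up to the end of Theorem 1, the constants depend only on $s$, $\varepsilon$ and $I$.

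**Lemma 3.** *Under (A1)–(A3), the estimator (2) satisfies $d\le C(\log m)^{3/2}m^{-1/2}$ with probability at least $1-C/m$, whether or not $G$ is known.*

**Lemma 4.** *There are $\eta_0>0$ and $C$ with the following property. Let $(Q,G)$ satisfy (A2), and let $(\hat Q,\hat G)$ be any parameter with $d\le\eta\le\eta_0$. Then*

$$
|\hat G-G|\le C\{\log(1/\eta)\}^{1/2}\eta^{\omega_*},\qquad
|\hat S(x)-S(x)|\le C\{\log(1/\eta)\}^{2}\eta^{\rho(x)}\quad(x\in I).
$$

*If $\hat G=G$, then $\rho$ can be replaced by $\omega$.*

The proofs are in Appendices B.2 and A.

**Theorem 1.** *Under (A1)–(A3), with probability at least $1-C/m$,*

$$
|\hat G-G|+|\hat\mu-\mu|\le C(\log m)^4m^{-\omega_*/2},\qquad
|\hat S(x)-S(x)|\le C(\log m)^4m^{-\rho(x)/2}\quad\text{for all }x\in I .
$$

*If $G$ is known, the same holds with $\omega(x)$ in place of $\rho(x)$.*

*Proof.* We may assume that $m$ is large and that $I\supset[s,1/\varepsilon]$. Apply Lemma 4 with the bound of Lemma 3 as $\eta$. For $\mu$, use

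$$
|\hat\mu-\mu|\le|\hat G-G|+d+\int_s^G|\hat S-S|
$$

and $\rho\ge\omega_*$ on $[s,G]$. ∎

The lower bound needs Laplace transforms that are very small on $E$ and as large as possible elsewhere. We use an analogue of the Chebyshev polynomials for two intervals (Akhiezer, 1956). For $N\in\mathcal N$ let

$$
A_N(z):=e^{-N}\cosh(N\Psi(z))\,\frac{z^3}{(1+z)^6},\qquad J_N:=\int_0^gA_N(t)\,dt .
$$

From now on the constants may depend on $s$, $G$ and on the $x$ and $Q_0$ under consideration. The next lemma is proved in Appendix B.3.

**Lemma 5.** *For large $N\in\mathcal N$:*

- **(a)** *$|A_N(x)|\le e^{-N\omega(x)}$ for all $x>0$, and $|A_N(x)|\ge e^{-N\omega(x)}/C$ for fixed $x\notin E$.*
- **(b)** *$|A_N'(y)|\le CNe^{-N}(s-y)^{-1/2}$ for $0<y<s$.*
- **(c)** *$N^{-1/2}e^{-N\omega_*}/C\le J_N\le Ce^{-N\omega_*}$.*
- **(d)** *$A_N(z)=\int_0^\infty e^{-\theta z}v(\theta)\,d\theta$ for a real function $v$ with $\int v=0$ and $\int(\theta^{-1}+1+\theta)|v(\theta)|\,d\theta\le CN^2$.*

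For signed measures on $[0,\infty)$ write $\|\nu\|:=\int(1+\theta)\,d|\nu|$. This norm is submultiplicative under convolution. Let $\mathbf e_\theta$ denote the unit mass at $\theta$.

**Theorem 2.** *Fix $G>2s$ and a probability measure $Q_0$ on $(0,\infty)$ with finite mean, for instance $Q_0=\mathbf e_{\theta_0}$. Choose a target and its exponent $\gamma$ from the table.*

| Target | $G$ known | $G$ unknown |
|---|---|---|
| $S(x)$, $x>0$ | $\omega(x)$ | $\rho(x)$ |
| $\mu$ | $\omega_*$ | $\omega_*$ |
| $G$ | – | $\omega_*$ |

*There are parameters $(Q_1,G)$ and $(Q_2,G_2)$, depending on $m$, such that:*

1. *$\|Q_1-Q_0\|+\|Q_2-Q_0\|\to0$ and $|G_2-G|=O(m^{-\omega_*/2})$, with $G_2=G$ if $G$ is known;*
2. *the total variation distance between the two laws of $(Z_1,\dots,Z_m)$ tends to zero;*
3. *for large $m$, the two values of the target differ by at least $(\log m)^{-5}m^{-\gamma/2}$.*

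*Hence, at one of the two parameters, any estimator errs by at least half this amount with probability at least $1/2-o(1)$.*

*Proof.* Let $N$ be the smallest element of $\mathcal N$ above $\frac12\log m$, so that $e^{-N}\asymp m^{-1/2}$. Index the quantities that belong to $Q_0,Q_1,Q_2$ accordingly.

*A criterion for 2.* Suppose $Q_1\ge Q_0/2$. The three parts of $p_1$ are then at least $(s-y)|S_0'(s)|/2$, $S_0(s)/2$ and $\{S_0(s)-S_0(G)\}/2$. The chi-square divergence of the two densities satisfies

$$
\chi^2=\Big(\frac{a_1}{a_2}\Big)^2\operatorname{Var}_{f_1}\Big(\frac{p_2}{p_1}\Big)\le\frac4s\int_D\frac{(p_2-p_1)^2}{p_1}\le CV,
$$

where

$$
V:=\int_0^s\Big[(s-y)(S_2'-S_1')^2(y)+(S_2-S_1)^2(y)+\{S_2(y+g_2)-S_1(y+g)\}^2\Big]dy .
$$

For $m$ observations the divergence is $(1+\chi^2)^m-1$. So $V=o(e^{-2N})$ implies 2.

*Known $G$.* Let $\nu$ be a signed measure with total mass zero and $\|\nu\|\to0$. Let $\nu_\pm$ be its Jordan parts and $w$ their common mass. Put $Q_1:=(1-w)Q_0+\nu_-$ and $Q_2:=(1-w)Q_0+\nu_+$. Then 1 holds, and $S_2-S_1$ is the Laplace transform of $\nu$.

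Take $\nu(d\theta)=N^{-3}v(\theta)\,d\theta$. Lemma 5 gives $\|\nu\|\le C/N$ and $V\le CN^{-4}e^{-2N}$. It also gives

$$
|S_2(x)-S_1(x)|\ge N^{-3}e^{-N\omega(x)}/C\quad(x\notin E),\qquad
\mu_2-\mu_1=N^{-3}\{J_N+O(e^{-N})\}.
$$

For $x\in E$ take $\nu=N^{-1}e^{-N}(\mathbf e_1-\mathbf e_2)$ instead. This proves the first column. It also proves the second column for $\mu$, and for those $x$ with $\rho(x)=\omega(x)$.

*Unknown $G$.* We shift the old ages and leave the young ages almost unchanged. Let

$$
\Sigma(z):=\frac1{J_N}\int_0^zA_N(t)\,dt,\qquad \delta:=\frac{J_N}{N^4},\qquad G_2:=G-\delta .
$$

By Lemma 5(d), $\Sigma$ is the Laplace transform of

$$
\sigma:=\frac1{J_N}\Big\{\Big(\int_0^\infty\frac{v(t)}{t}\,dt\Big)\mathbf e_0-\frac{v(\theta)}\theta\,d\theta\Big\}.
$$

This measure has total mass zero and $\|\sigma\|\le CN^2/J_N$. Since $\delta\le N^{-2}$, Lemma 2(a) gives $\omega\ge1-C/N$ on $[g-\delta,g]$. Hence, by Lemma 5(a),

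$$
|\Sigma|+|\Sigma'|\le\frac{Ce^{-N}}{J_N}\ \text{ on }[0,s],\qquad
|\Sigma-1|\le\frac{Ce^{-N}}{J_N}\ \text{ on }[g-\delta,G]. \tag{5}
$$

The perturbation must keep the mixing measure positive. Put $\varphi(\theta):=(e^{-\delta\theta}-1)\mathbb 1\{\theta\le2N/s\}$ and define the operators

$$
K\nu:=\sigma*(\varphi\nu),\qquad \bar K\nu:=|\sigma|*(|\varphi|\nu).
$$

Their norms are at most $(2N/s)\,\delta\,\|\sigma\|\le C/N$. We can therefore define

$$
Q_1:=\kappa\sum_{j\ge0}\bar K^jQ_0,\qquad Q_2:=Q_1+KQ_1,
$$

where $\kappa\to1$ normalizes $Q_1$. Then $Q_1\ge\kappa Q_0$ and $Q_2\ge Q_1-\bar KQ_1=\kappa Q_0$. Since $\sigma$ has total mass zero, $Q_2$ is a probability measure, and 1 holds.

Taking Laplace transforms gives

$$
S_2-S_1=\Sigma\,k,\qquad k(x):=\int\varphi(\theta)e^{-\theta x}Q_1(d\theta).
$$

Here $|k|+|k'|\le C\delta N$ on $[0,\infty)$, and $k(x)=S_1(x+\delta)-S_1(x)+O(e^{-2N})$ for $x\ge s$. By (5), both $S_2-S_1$ and its derivative are $O(N^{-3}e^{-N})$ on $[0,s]$. For $y\in[0,s]$ and $x=y+g_2$, (5) also gives

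$$
S_2(y+g_2)-S_1(y+g)=\{\Sigma(x)-1\}k(x)+O(e^{-2N})=O(N^{-3}e^{-N}).
$$

Thus $V=o(e^{-2N})$. By Lemma 5(c), $G-G_2=\delta\ge N^{-9/2}e^{-N\omega_*}/C$, which proves the claim for $G$.

Finally let $\rho(x)<\omega(x)$. Then $x>c$ and $\rho(x)=\omega_*$, and by Lemma 2(b) we have $\omega(t)\ge\omega(x)$ for all $t$ between $g$ and $x$. Hence $|\Sigma(x)-1|\le Ce^{-N\omega(x)}/J_N\to0$. Since $Q_1\ge\kappa Q_0$, we also have $|k(x)|\ge\delta/C$. So $|S_2(x)-S_1(x)|\ge\delta/C$. ∎

If $(Q_0,G)$ satisfies (A2) with strict inequalities, the two parameters eventually satisfy (A2). By Lemma 2(e), $m^{-\gamma/2}$ changes only by a factor $1+o(1)$ between $G$ and $G_2$. Theorems 1 and 2 therefore match up to powers of $\log m$, which we do not determine. Using $M$ does not help in the Poisson version, because the unknown $n$ can be chosen to give $M$ the same law under both parameters.

Not knowing $G$ thus leaves the exponent unchanged below age $c$, at very high ages and for $\mu$. On the oldest window $[g,G]$ it lowers the exponent from $1$ to $\omega_*$. The last result, proved in Appendix B.4, measures the value of the deaths with missing birthdate.

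**Corollary 1.** *Let $\omega_0(x):=(2/\pi)\arcsin(s/x)$.*

- **(i)** *Suppose that $G$ is known, the records with $L=1$ are discarded, and $m$ counts the remaining ones. Then Theorems 1 and 2 hold with the exponent $\omega_0(x)$ for $S(x)$, $x>s$, and $\omega_0(G)$ for $\mu$.*
- **(ii)** *As $r:=G/s\to\infty$,*
$$
\omega_0(G)\sim\frac2{\pi r},\qquad \omega_*\sim\frac4{\sqrt{\pi r\log r}} .
$$

## 4 Data example

Table 1 gives the exponents for the designs that Sieg et al. (2025) consider for German enterprises.

**Table 1.** Rounded numerical values for $s=2$. The rates are $m^{-\text{exponent}/2}$, up to logarithms.

| $G$ | 5 | 10 | 15 | 30 | 50 | 100 | 200 |
|---|---|---|---|---|---|---|---|
| Saddle point $c$ (years) | 2.5 | 4.3 | 5.7 | 9.1 | 13 | 19 | 29 |
| All records, $\omega_*$ | 0.85 | 0.54 | 0.41 | 0.27 | 0.20 | 0.13 | 0.09 |
| New enterprises only, $\omega_0(G)$ | 0.262 | 0.128 | 0.085 | 0.042 | 0.025 | 0.013 | 0.006 |

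With ten cohorts, the restricted life expectancy can be estimated at about the rate $m^{-0.27}$. Without the closures of older enterprises the rate is $m^{-0.06}$. A confidence interval of length $O(m^{-1/2})$ cannot be uniformly valid in any neighbourhood of the exponential model. The alternatives that show this put a small mass on very large closure rates. Mixtures with a known upper bound on $\theta$ are a different problem, which is not treated here.

We do not fit (2) to the published counts, for two reasons. First, they are annual aggregates. Second, (1) implies $p(y,1,0)\le p(y,0,1)$ for every lifespan distribution and every $G$, and the counts violate this. They contain $246{,}004+315{,}320=561{,}324$ records of type $(1,0)$ but only $219{,}417-50{,}432+248{,}020=417{,}005$ of type $(0,1)$. A sign test puts this excess at about 146 standard deviations. No lifespan model therefore reconciles these data with uniform foundation dates that are independent of the lifespans. The lower bounds of Theorem 2 remain valid in any larger model that relaxes this assumption.

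## A Stability of the continuation from two windows (Lemma 4)

Put $\delta:=\hat g-g$, $\Delta:=\hat S-S$ and $h(z):=\hat S(z)-\hat S(z+\delta)$. The assumption $d\le\eta$ reads

$$
\int_0^s|\Delta|+\int_g^G|\Delta-h|\le\eta . \tag{6}
$$

Both $S$ and $\hat S$ are analytic on $\mathbb H$, continuous on its closure and bounded by one. Their $j$-th derivatives are bounded by $(j/\operatorname{Re}z)^j$.

The idea is that $\Delta$ has to pass from $0$ on the first window to $h$ on the second. For polynomials, the cost of such a step is governed by the saddle point of a Green function (Fuchs, 1978; Eremenko and Yuditskii, 2011). Here the saddle point of $\omega$ takes that role.

**Step 1: localization.** We claim that, for $\eta_0$ small enough,

$$
|\delta|\le s/2\qquad\text{and}\qquad-\hat S'(1/\varepsilon)\ge\tfrac12\varepsilon^2e^{-1/\varepsilon^2}. \tag{7}
$$

Otherwise there is a sequence of counterexamples with $\eta\to0$. By Montel's theorem, $S$ and $\hat S$ converge locally uniformly on $\mathbb H$ along a subsequence, and we may assume that $g$ converges too. The two limits agree on $(0,s)$ and hence everywhere. By (A2), the common limit satisfies $-S_\infty'(x)\ge\varepsilon^2e^{-x/\varepsilon}$. So the second inequality in (7) eventually holds.

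If $\delta>s/2$ infinitely often, monotonicity of $\hat S$ gives

$$
d\ge\int_0^s\{S(y+g)-\hat S(y+g+s/2)\}\,dy
$$

along these terms, and the right side has a positive limit. This is a contradiction. The case $\delta<-s/2$ is symmetric, which proves (7).

Now $h(z)=-\delta\int_0^1\hat S'(z+t\delta)\,dt$, and $-\hat S'$ decreases on the real axis. Hence (7) gives

$$
|h|+|h'|\le C|\delta|\ \text{ on }\{\operatorname{Re}z\ge s\},\qquad |h(c)|\ge|\delta|/C . \tag{8}
$$

**Step 2: two contour identities.** Let $N$ be the smallest element of $\mathcal N$ above $\log(1/\eta)$, so that $e^{-N}\asymp\eta$. Put

$$
u(z):=e^{-N\Psi(z)}(1+z)^{-2},\qquad\text{so that}\qquad|u(z)|=e^{-N(1-\omega(z))}|1+z|^{-2}.
$$

For $b\in(s,g)$, let $\Gamma_b$ be the line $\operatorname{Re}z=b$, oriented upwards. Let $\Delta_b$ equal $\Delta$ to its left and $\Delta-h$ to its right. The positively oriented boundary $\partial\Omega$ consists of the imaginary axis and both sides of the two slits.

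Apply Cauchy's theorem and Cauchy's formula to the two parts of $\Omega\setminus\Gamma_b$, and add the results. This is permitted because $\Delta_bu$ is bounded, is $O(|\zeta|^{-2})$ at infinity, and is continuous up to the boundary of each part except at $0$. For $z\in\Omega\setminus\Gamma_b$ we obtain

$$
\int_{\partial\Omega}\Delta_bu\,d\zeta+\int_{\Gamma_b}hu\,d\zeta=0,\qquad
\int_{\partial\Omega}\frac{\Delta_bu}{\zeta-z}\,d\zeta+\int_{\Gamma_b}\frac{hu}{\zeta-z}\,d\zeta=2\pi i\,\Delta_b(z)u(z). \tag{9}
$$

On the slits $|u|\le1$, and on the imaginary axis $|\Delta u|\le2e^{-N}|1+\zeta|^{-2}$. Together with (6), this gives

$$
\int_{\partial\Omega}|\Delta_bu|\,|d\zeta|\le2\eta+2\pi e^{-N}\le Ce^{-N}. \tag{10}
$$

**Step 3: the shift.** Take $b=c$. By Lemma 2(b),

$$
\Psi(c+i\tau)-\Psi(c)=\tfrac12|\psi'(c)|\tau^2+O(|\tau|^3).
$$

By Lemma 2(c), the real part of this difference is at least $\min(\tau^2,1)/C$ for all $\tau$. Split the integral over $\Gamma_c$ at $|\tau|=N^{-2/5}$ and use (8). Laplace's method gives

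$$
\int_{\Gamma_c}hu\,d\zeta=\frac{i\,e^{-N(1-\omega_*)}}{\sqrt N}\left\{\frac{h(c)}{(1+c)^2}\sqrt{\frac{2\pi}{|\psi'(c)|}}+O\big(|\delta|N^{-1/5}\big)\right\},
$$

uniformly over the parameters. By (9) and (10), the left side is $O(e^{-N})$. The lower bound in (8) then yields, for small $\eta_0$,

$$
|\delta|\le C\sqrt N\,e^{-N\omega_*}. \tag{11}
$$

This is the first assertion.

**Step 4: the survival function.** Given $x\in I$, choose $b\in\{c-1/N,\,c+1/N\}$ with $|x-b|\ge1/N$. By Lemma 2(c), $\omega\le\omega(b)\le\omega_*+C/N$ on $\Gamma_b$. So (8) and (11) give

$$
\int_{\Gamma_b}|hu|\,|d\zeta|\le C\sqrt N\,e^{-N}.
$$

Let $z$ be a non-real point of the circle $|z-x|=N^{-2}$. Its distance from $\partial\Omega$ is at least $|\operatorname{Im}z|$, and its distance from $\Gamma_b$ is at least $1/(2N)$. By (9) and (10),

$$
|\Delta_b(z)u(z)|\le\frac{Ce^{-N}}{|\operatorname{Im}z|}+CN^{3/2}e^{-N}\le\frac{Ce^{-N}}{|\operatorname{Im}z|}.
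$$

Lemma 2(a) gives $|\omega(z)-\omega(x)|\le C/N$. Therefore $|\Delta_b(z)|\le Ce^{-N\omega(x)}/|\operatorname{Im}z|$.

The function $\Delta_b$ is analytic on the whole disc, even if the disc meets $E$. On the circle, $|N^{-4}-(z-x)^2|=2N^{-2}|\operatorname{Im}z|$. The maximum principle for $\{N^{-4}-(z-x)^2\}\Delta_b(z)$ now gives

$$
|\Delta_b(x)|\le CN^2e^{-N\omega(x)}.
$$

If $x<b$ or $\delta=0$, then $\Delta(x)=\Delta_b(x)$ and we are done. Otherwise $x\ge c$, so that $\rho(x)=\min\{\omega(x),\omega_*\}$. In that case $|\Delta(x)|\le|\Delta_b(x)|+C|\delta|$, and (11) completes the proof. ∎

## B Supplement

### B.1 Derivation of Properties (a)–(e) in Lemma 2

We use the maximum principle for bounded harmonic functions, in which finitely many boundary points may be ignored (Ransford, 1995).

The required branch is

$$
\sqrt{q(z)}=\sqrt{z^2-s^2}\;(g^2-z^2)\sqrt{\frac{G^2-z^2}{g^2-z^2}},
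$$

with principal roots. It is negative on $(G,\infty)$. It is purely imaginary on the imaginary axis and on the sides of the slits, with opposite signs on opposite sides. So $\psi\,dz$ is purely imaginary along $\partial\Omega$, and the periods of $\Psi$ are the integer multiples of $2i\beta$.

**(a)** It follows that $\operatorname{Re}\Psi$ is single-valued and harmonic. It vanishes on $E$, because $\Psi(s)=\Psi(g)=0$, and it is constant on each imaginary half-axis. Near $0$, in the first quadrant, $\psi(z)=2/(\pi iz)+O(|z|)$. Since $\operatorname{Re}\Psi=0$ on $(0,s)$, this gives

$$
\operatorname{Re}\Psi(z)=\tfrac2\pi\arg z+O(|z|^2).
$$

The constant on the upper half-axis is therefore $1$, and by symmetry the same holds on the lower one. At infinity $\psi=O(|z|^{-2})$, so $\operatorname{Re}\Psi\to1$ there. The maximum principle gives $0<\omega<1$. Hölder continuity holds because the only singularities of $\psi$ in $\mathbb H$ are inverse square roots at $s$, $g$ and $G$.

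**(b)** This follows from the sign of $\psi$ in (3).

**(c)** For $z$ in the open first quadrant put $\phi_t:=\arg(z^2-t^2)\in(0,\pi)$, which increases in $t\ge0$. Then

$$
\arg\psi(z)=\phi_c-\tfrac12(\phi_0+\phi_s+\phi_g+\phi_G).
$$

Since $\phi_0<\phi_s<\phi_c<\phi_g<\phi_G$, this lies in $(-\pi,0)$. Hence $\partial_\tau\omega(x+i\tau)=\operatorname{Im}\psi<0$ for $\tau>0$, and $\omega$ is even in $\tau$.

**(d)** For $N\in\mathcal N$, the periods of $N\Psi$ lie in $2\pi i\mathbb Z$. The function $\cosh(N\Psi)$ takes conjugate values at conjugate points, and its boundary values on $E$ are real. It is thus continuous across $E$, and analytic by Morera's theorem.

**(e)** By (a), the difference of the two harmonic measures is at most $C|G-G'|^{1/2}$ in modulus on the union of their slits. It vanishes on the imaginary axis, and the maximum principle applies. ∎

### B.2 Proof of Lemma 3

The argument is the usual one for mixture likelihoods, as in Zhang (2009). By (A2), the true density $f$ is bounded by $C$. So all records have $Y\ge m^{-2}$, except on an event of probability at most $C/m$.

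Cover $[m^{-2},s]$ by $O(\log m)$ intervals $[t,2t]$ with $t\ge m^{-2}$. For every parameter, the functions $S$, $S'$ and $S(\cdot+g)$ are analytic and bounded by $2m^2$ on the disc $|z-3t/2|\le t$. Their Taylor coefficients in the variable $(z-3t/2)/t$ obey the same bound, and on $[t,2t]$ this variable has modulus at most $1/2$.

Keep $O(\log m)$ coefficients for each interval, and round them and $a$ to multiples of $m^{-3}$. This partitions the set of all densities $f_{Q',G'}$ into at most $\exp(C\log^3m)$ cells. For large $m$, each cell has diameter at most $m^{-2}$ in the supremum norm on $D\cap\{y\ge m^{-2}\}$.

Call a density $f'$ distant if $\int(\sqrt{f'}-\sqrt f)^2\ge\xi^2$. Select a distant density $f_k$ from each cell that contains one. If the estimated density is distant and all records have $Y\ge m^{-2}$, then (2) implies, for some $k$,

$$
\prod_j\frac{f_k(Z_j)+m^{-2}}{f(Z_j)}\ge\frac12 .
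$$

By Markov's inequality for the square root of this product, each such event has probability at most

$$
\sqrt2\Big(\int_D\sqrt{(f_k+m^{-2})f}\Big)^m\le\sqrt2\Big(1-\frac{\xi^2}2+\frac{\sqrt{3s}}m\Big)^m\le Ce^{-m\xi^2/2}.
$$

Take $\xi^2=C'(\log m)^3/m$ with $C'$ large. A union bound gives $\|\hat f-f\|_1\le2\xi$ with probability at least $1-C/m$.

Comparing the masses of $\{L=0\}$ yields $|s/\hat a-s/a|\le2\xi$. Hence $|\hat a-a|\le8s\xi$ and $\|\hat p-p\|_1\le12s\xi$. By (1), $d\le2\|\hat p-p\|_1$. ∎

### B.3 Proof of Lemma 5

**(a)** We have $|\cosh(N\Psi)|\le e^{N(1-\omega)}$ on $\mathbb H$. For real $x\notin E$, the number $e^{-N\Psi(x)}$ is real, so $|\cosh(N\Psi(x))|=\cosh\{N(1-\omega(x))\}$.

**(b)** On $(0,s)$ we have $|\sinh(N\Psi)|\le1$ and $|\psi(y)|\le Cy^{-1}(s-y)^{-1/2}$. The factor $y^3$ in $A_N$ absorbs the pole at zero.

**(c)** The upper bound follows from (a). For the lower bound, note that $A_N>0$ on $(s,g)$, and that $\omega\le\omega_*+C/N$ within distance $N^{-1/2}$ of $c$. The interval $(0,s)$ contributes only $O(e^{-N})$.

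**(d)** On the imaginary axis, $|\psi|\le C/|z|$ and $|\psi'|\le C/|z|^2$. Hence $F(\tau):=A_N(i\tau)$ is twice continuously differentiable, with

$$
|F^{(j)}(\tau)|\le CN^j|\tau|^{3-j}(1+|\tau|)^{-6},\qquad j=0,1,2 .
$$

Define the real function $v(\theta):=(2\pi)^{-1}\int F(\tau)e^{i\theta\tau}d\tau$. On $\mathbb H$ we have $|A_N(z)|\le|z|^3|1+z|^{-6}$. Closing the contour in $\mathbb H$ shows that $v=0$ on $(-\infty,0]$, and Cauchy's formula shows that $A_N$ is the Laplace transform of $v$.

By Plancherel's theorem, $\|(1+\theta^2)v\|_2\le CN^2$. The Cauchy–Schwarz inequality then gives $\int(1+\theta)|v|\le CN^2$. Since $\int|\tau F|\le C$ and $v(0)=0$, we have $|v(\theta)|\le C\theta$, which bounds $\int_0^1|v|/\theta$. Finally, $\int v=A_N(0)=0$. ∎

### B.4 Proof of Corollary 1

**(i)** The remaining records have density $p(y,0,r)/s$. Replace $E$ by $(0,s]$ and $\psi$ by $2s/(\pi z\sqrt{z^2-s^2})$. Then $\Psi(x)=(2/\pi)\arccos(s/x)$ for $x>s$, so the harmonic measure is $\omega_0$. There is no period, and every $N>0$ is admissible.

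The proofs for known $G$ now apply with the terms for the second window omitted. In particular, $h$, $\Gamma_b$ and Steps 1 and 3 of Appendix A are not needed. For $\mu$, note that $\omega_0\ge\omega_0(G)$ on $[s,G]$. Moreover $A_N>0$ on $(s,\infty)$, so integrating over $[G-1/N,G]$ gives $\int_0^GA_N\ge e^{-N\omega_0(G)}/(CN)$.

**(ii)** The first relation is immediate. For the second, rescale to $s=1$, and regard $\omega_0$ as the harmonic measure of $(0,1]$ in $\mathbb H$. Let

$$
\mathcal G(z):=\operatorname{Re}\operatorname{arcosh}(2z-g-G)\ge0
$$

be the Green function of $\mathbb C\setminus[g,G]$ with pole at infinity, and put $U(z):=\mathcal G(-z)-\mathcal G(z)$. This function is bounded and harmonic on $\mathbb H\setminus[g,G]$ and vanishes on the imaginary axis. On $[g,G]$ it equals $\log G+O(1)$. For $0<x<g$,

$$
U'(x)=\frac1{\sqrt{(g+x)(G+x)}}+\frac1{\sqrt{(g-x)(G-x)}} .
$$

Hence $U(x)\ge2x/G$ on $(0,g)$, and $U(x)\sim2x/G$ for $x=o(G)$.

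It follows that $W:=\omega_0+U/\log G$ equals $1+o(1)$ uniformly on $E$. The maximum principle gives $\omega=\{1+o(1)\}W$ uniformly on $\Omega$. On $(1,g)$,

$$
W(x)\ge\frac2{\pi x}+\frac{2x}{G\log G}\ge\frac4{\sqrt{\pi G\log G}},
$$

with asymptotic equality at $x=\sqrt{G\log G/\pi}$. ∎
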